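# Overlapping jump counts of a Lévy process: optimal rates in the Le Cam distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure jump Lévy process runs on a fixed interval $[0,T]$, and its Lévy density belongs to a Hölder class of order $\beta$. We record only the numbers of jumps falling in $n$ Borel sets, which are chosen in advance and may overlap. We determine how small the Le Cam distance $\Delta_n$ between these counts and the whole path can be made. For compound Poisson processes, $\log(1/\Delta_n)\sim\frac12\sqrt{\min(\beta,2)\,n}\,\log n$. For processes of gamma type, $\log(1/\Delta_n)\asymp\sqrt{n\log n}$. For jump activity index $0<\alpha<2$, we find $\Delta_n\asymp(n\log n)^{-(\beta+\beta/\alpha-1/2)}$ for every $\beta>\alpha/2$. Disjoint sets never do better than $n^{-\min(\beta,2)}$.

## 1. Introduction

The Le Cam distance measures the cost of replacing data by a summary, over all decision problems with bounded loss [13, 17]. The summary most often used in this theory is a vector of counts in disjoint cells. Étoré, Louhichi and Mariucci [7] showed that a pure jump Lévy process on $[0,T]$ is asymptotically equivalent to the numbers of its jumps in $2m^2$ disjoint intervals. Mariucci [15] obtained faster polynomial approximations by adapting the piecewise linear reconstruction of Carter [3].

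Corollary 2.5 of [7] describes the summary as $\{\sum_{t\le T}\mathbb I_A(\Delta X_t)\}_{A\in\mathcal A}$ for a particular family $\mathcal A$. The same expression makes sense for any family of sets. This raises a question: *which $n$ sets are the best ones, and how much of the path do their counts retain?*

The main result of this paper, Theorem 2.3, gives the optimal accuracy in three regimes of jump activity. In each regime the sets must overlap, and the resulting rate is out of reach of every partition (Proposition 2.4). For example, for a compound Poisson process with Lipschitz Lévy density, accuracy $\varepsilon$ requires at least $c/\varepsilon$ disjoint sets. The necessary and sufficient number of overlapping sets is
$$(1+o(1))\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^2 .$$

The constructions use the random weighings of Erdős and Rényi [6]. For a known number $k=D^\theta$, $0<\theta<1$, of defective items among $D$, the threshold of $2k\log(D/k)/\log k$ weighings is known; see [8] and the references there. The search for a fixed number of points in a continuum is studied in [12] with counting queries and in [18] with noisy binary queries. These works concern the recovery of the points. Here the number of points is random or infinite, and the aim is to reproduce their law.

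The lower bounds show that a small Le Cam distance forces the counts to have a large entropy. For $\alpha>0$ we follow the idea, used in [1] and related work on communication constraints, that a short message retains little Fisher information. The constant for compound Poisson processes needs a further argument, because the same sets must locate few jumps finely and many jumps coarsely. We add up these requirements by a telescoping argument, similar to the converse for degraded broadcast channels [9].

Section 2 contains the notation and the results, and Section 3 gives examples. The proofs occupy Section 4 and the Appendix.

## 2. Statement of the main results

### 2.1. Facts about the Le Cam distance

We write $\|\cdot\|$ for the total variation ($L_1$) norm. Let $Y$ be a statistic in an experiment $(P_u)$, and let $Q_u$ be its law under $P_u$. One of the two deficiencies vanishes, so the Le Cam distance between $(P_u)$ and $(Q_u)$ is
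$$\Delta=\inf_K\sup_u\|KQ_u-P_u\|,$$
where $K$ runs over Markov kernels. Since kernels are contractions, we have the following.

**Property 2.1.** For all parameters $u,v$ and all $t\ge0$,
$$\|P_u-tP_v\|\le\|Q_u-tQ_v\|+(1+t)\Delta.$$

We also use two standard formulas [14, 16].

**Property 2.2.** Let $\tilde\nu$ be $\sigma$-finite, and let $P_u$ be the law of a Poisson random measure $N$ with intensity $Te^u\tilde\nu$. Then
$$\|P_u-P_v\|\le2\sqrt T\,\|e^{u/2}-e^{v/2}\|_{L_2(\tilde\nu)}.$$
If $u$ is bounded and vanishes outside a set of finite measure, then
$$\frac{dP_u}{dP_0}=\exp\Big(\int u\,dN-T\int(e^u-1)\,d\tilde\nu\Big).$$

### 2.2. The parameter space

Fix $T,R,\beta>0$ and put $b=\min(\beta,2)$. Let $\tilde\nu(dy)=g(y)\,dy$ be a known Lévy measure on $]0,1]$, of one of the following types.

- **(A)** *Compound Poisson:* $g=1$.
- **(B)** *Gamma type:* $g(y)\asymp y^{-1}$.
- **(C)** *Stable type:* $g(y)\asymp y^{-1-\alpha}$, where $0<\alpha<2$ and $\beta>\alpha/2$.

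Let $\bar\beta=\lceil\beta\rceil-1$. For a function $u$ on $[0,1]$ set
$$\|u\|_\beta=\max_{d\le\bar\beta}\|u^{(d)}\|_\infty+\sup_{y\ne z}\frac{|u^{(\bar\beta)}(y)-u^{(\bar\beta)}(z)|}{|y-z|^{\beta-\bar\beta}}.$$
The parameter space is
$$\mathscr M=\{\nu=e^u\tilde\nu:\ \|u\|_\beta\le R,\ u(0)=0\}.$$
The conditions $u(0)=0$ and $\beta>\alpha/2$ ensure that $\int(e^{u/2}-1)^2d\tilde\nu<\infty$, which is Assumption (M2) of [7]. The letters $c,C$ denote positive constants that may depend on $T,R,\beta,\tilde\nu$.

### 2.3. The experiments

As in [7], the full experiment is the observation on $[0,T]$ of the Lévy process $x$ with triplet $\big(\int y\,(\nu-\tilde\nu)(dy),0,\nu\big)$. When the variation is finite, one may equally observe the running sum of its jumps. Put
$$N(A)=\sum_{t\le T}\mathbb I_A(\Delta x_t).$$
By the Lévy–Itô decomposition, the path is a function of its jump times and sizes, and this function does not depend on $\nu$. Given $N$, the times are independent and uniform. Thus $N$ is sufficient, and we identify the full experiment with $(P_u)$.

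Let $\mathcal A=(A_1,\dots,A_n)$ be Borel sets of finite $\tilde\nu$-measure. Denote by $\Delta(\mathcal A)$ the Le Cam distance between the full experiment and the observation of $(N(A_1),\dots,N(A_n))$, and set
$$\Delta_n=\inf_{A_1,\dots,A_n}\Delta(\mathcal A).$$

### 2.4. Main result

**Theorem 2.3.** *As $n\to\infty$,*
$$\log(1/\Delta_n)\sim\tfrac12\sqrt{b\,n}\,\log n\qquad\text{in case (A)},\tag{1}$$
$$\log(1/\Delta_n)\asymp\sqrt{n\log n}\qquad\text{in case (B)},\tag{2}$$
$$\Delta_n\asymp(n\log n)^{-\kappa},\quad\kappa=\beta+\frac\beta\alpha-\frac12,\qquad\text{in case (C)}.\tag{3}$$

Since $\kappa>\beta$, the next statement shows that partitions attain none of these rates.

**Proposition 2.4.** *In all three cases, if $A_1,\dots,A_n$ are disjoint, or if they are all intervals, then $\Delta(\mathcal A)\ge c\,n^{-b}$.*

*Remark 2.5.* Smoothness beyond $\beta=2$ does not improve (1), whereas (3) improves for all $\beta$. The constant in (1) depends on neither $T$ nor $R$. We do not identify the constants in (2) and (3). The optimal families are obtained by a probabilistic argument, and we make no claim about the cost of decoding their counts.

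## 3. Examples

In these examples $\Delta_n$ refers to the stated class. The last two show that the dimension of the parameter does not determine the rate. The proofs are in Appendix A.2.

**Example 3.1.** Consider the Lévy densities $\rho\ge0$ on $]0,1]$ with a fixed positive Lipschitz bound and $\rho(0)\le K$, where $K\ge1$. This is Example 3.1 of [7] with the Lebesgue reference measure. Then $\log(1/\Delta_n)\sim\frac12\sqrt n\log n$.

**Example 3.2.** Consider the Lévy densities $1+ty$ on $]0,1]$, with $t\in[0,1]$. Then $\log(1/\Delta_n)\sim\frac12\sqrt{2n}\log n$. To first order, this one-parameter family needs as many sets as the whole Hölder class of order 2.

**Example 3.3.** Consider the tempered stable densities $C_\pm e^{-\lambda_\pm|y|}|y|^{-1-\alpha}$ on $\{\pm y>0\}$. Here $C_\pm$ and $\alpha\in\,]0,2[$ are known, and $\lambda_\pm$ range over a compact subinterval of $]0,\infty[$. For $\alpha<1$ this is Example 3.3 of [7]. Then $\Delta_n\le C\,2^{-(2-\alpha)n/8}$.

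## 4. Proofs

### 4.1. Proof of Theorem 2.3

The upper bounds use the following inequality.

**Theorem 4.1** (Erdős [5]). *If $z\in\mathbb R^D$ has $s\ge1$ nonzero coordinates and $\zeta$ is uniform on $\{0,1\}^D$, then*
$$\mathbb P(\langle\zeta,z\rangle=0)\le2^{-s}\binom s{\lfloor s/2\rfloor}\le\min(1/2,s^{-1/2}).$$

If $Z$ is the vector of counts in $D$ disjoint sets and $G$ is an $r\times D$ matrix of zeros and ones, then $GZ$ is the vector of counts in $r$ unions of these sets. We call this operation *pooling*.

The lower bounds use the following notation. Let $q=\lceil\beta\rceil+1$ and $\psi(t)=(4t(1-t))^q\,\mathbb I_{[0,1]}(t)$. Suppose that an interval $S\subset\,]0,1]$ of finite measure is a union of cells $J_j=\,]jw,(j+1)w]$. For signs $\sigma_j=\pm1$, put
$$\psi_j(y)=\psi(y/w-j),\qquad u_\sigma=a\sum_{J_j\subset S}\sigma_j\psi_j,\qquad a=c_0w^\beta.\tag{4}$$
For a small constant $c_0$, all the measures $e^{u_\sigma}\tilde\nu$ belong to $\mathscr M$. Let $\xi_1,\xi_2,\dots$ be independent with law $\pi=\tilde\nu(\cdot\cap S)/\tilde\nu(S)$, and set
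$$Y_k=\Big(\sum_{j\le k}\mathbb I_{A_l}(\xi_j)\Big)_{l\le n},\qquad p_k=P_0(N(S)=k).\tag{5}$$
We write $H$ for entropy and $\mathrm I$ for mutual information, and use their elementary properties [4].

Four lemmas are proved in Appendix A.1. Lemmas A.1 and A.2 give upper bounds by approximation and pooling. Lemmas A.3 and A.4 show that $Y_k$ locates $\xi_1,\dots,\xi_k$ when $\Delta(\mathcal A)$ is small. The proof has six steps.

**STEP 1. Upper bound on $\Delta_n$ in case (A).**

Write $\rho=e^u$ and $\lambda=\int_0^1\rho$. We first describe a reconstruction from the counts in a grid of mesh $h$, as in [3]. Move each point to the centre of its cell, add an independent triangular variable on $[-h,h]$, and reflect at $0$ and $1$.

The resulting intensity $\rho_h$ interpolates the cell averages of $\rho$ linearly between the centres, and is constant on the two extreme half-cells. Away from these half-cells the operation is local and reproduces affine functions, so $|\rho-\rho_h|\le Ch^b$. On them, $|\rho-\rho_h|\le Ch^{\min(b,1)}$. Hence $\int|\rho-\rho_h|\le Ch^b$. Conditionally on there being $k$ jumps, the reconstruction therefore has total variation error at most
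$$Ckh^b/\lambda.\tag{6}$$

Fix an integer $M$ and $\varepsilon>0$, on which the constants may now depend, and let $L\to\infty$. Put $D=\lceil e^{L/(bM)}\rceil$. For $0\le i\le M$, let $Z^i$ be the vector of counts in the grid of mesh $D^{-i}$, so that $Z^0$ is the number of jumps. For $1\le i\le M$ set
$$k_i=\Big\lceil(1+\varepsilon)\Big(1-\frac{i-1}M\Big)\frac L{\log L}\Big\rceil,\qquad r_i=\Big\lceil(2+\varepsilon)\frac{k_i\log D}{\log L}\Big\rceil,$$
and put $k_0=\infty$, $k_{M+1}=0$. We record $Z^0$ and $G_1Z^1,\dots,G_MZ^M$, where $G_i$ is a zero-one matrix with $r_i$ rows.

Call a configuration with $Z^0\le k_i$ *ambiguous at level $i$* if some count vector $z\ne Z^i$ is compatible with $Z^{i-1}$ and satisfies $G_iz=G_iZ^i$. There are at most $D^{k_i}$ compatible vectors. At most $(k_i(k_i+1)D)^s$ of them differ from $Z^i$ in $s$ or fewer coordinates. If $G_i$ is uniformly random, Theorem 4.1 shows that a given configuration is ambiguous with probability at most
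$$(k_i(k_i+1)D)^s\,2^{-r_i}+D^{k_i}s^{-r_i/2}.$$
Take $s=\lceil k_i/\log^2L\rceil$. Then
$$s\log(k_i(k_i+1)D)=o(r_i),\qquad\tfrac12r_i\log s\sim(1+\varepsilon/2)\,k_i\log D.$$
The probability is thus at most $e^{-cL^2/\log^2L}$. By Fubini's theorem we can fix $G_i$ so that the same bound holds for the $P_0$-probability of ambiguity. Since $dP_u/dP_0\le e^TC^{k_i}$ on $\{Z^0\le k_i\}$, ambiguity has $P_u$-probability at most $e^{-L}$ for large $L$, uniformly in $u$.

The kernel is as follows. Given $Z^0=k$, let $i$ be the largest index in $\{0,\dots,M\}$ with $k\le k_i$. Recover $Z^1,\dots,Z^i$ successively, which succeeds in the absence of ambiguity, and reconstruct from $Z^i$. For large $L$ and $0\le i\le M$,
$$\sum_{k>k_{i+1}}P_u(Z^0=k)\frac k\lambda=T\,P_u(Z^0\ge k_{i+1})\le T\frac{C^{k_{i+1}}}{k_{i+1}!}\le Te^{-(1-i/M)L}.$$
Together with (6) and $D^{-ib}\le e^{-iL/M}$, this gives $\Delta(\mathcal A)\le Ce^{-L}$. The number of sets is
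$$1+\sum_ir_i\sim(1+\varepsilon)\Big(1+\frac\varepsilon2\Big)\Big(1+\frac1M\Big)\frac{L^2}{b\log^2L}.$$
Now observe that
$$L=\frac\tau2\sqrt{bn}\,\log n\quad\Longrightarrow\quad\frac{L^2}{b\log^2L}\sim\tau^2n.\tag{7}$$
For any $\tau<1$, a suitable choice of $\varepsilon$ and $M$ therefore uses fewer than $n$ sets.

**STEP 2. Lower bound on $\Delta_n$ in case (A).**

Let $L$ be as in (7), and suppose that for infinitely many $n$ some family of $n$ sets has $\Delta(\mathcal A)\le e^{-L}$. We must show that $\tau\le1$.

Take $S=\,]0,1]$, fix $M\ge3$, and put $D=\lceil e^{L/(bM)}\rceil$. This time let
$$k_i=\Big\lfloor\Big(1-\frac{i+1}M\Big)\frac L{\log L}\Big\rfloor,\qquad1\le i\le M-2.$$
For $k=k_i$ and $h=D^{-i}$, Stirling's formula gives
$$\frac{\Delta(\mathcal A)}{p_kh^b}\le e^{-(1/M+o(1))L}.\tag{8}$$
Let $X^i_k$ be the ordered list of the cells of mesh $D^{-i}$ containing $\xi_1,\dots,\xi_k$. Apply Lemma A.4(ii), with $w=h$ if $\beta\le2$ and $w=k^{-3}$ if $\beta>2$. By (8), the quantity $\theta$ of that lemma tends to zero in both cases. Hence
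$$H(X^i_{k_i}\mid Y_{k_i})=o(L^2/\log L).\tag{9}$$

Set $F(k,i)=H(Y_k\mid X^i_k)$. Because counts are additive, $F$ is nondecreasing in $k$:
$$F(k+1,i)\ge H(Y_{k+1}\mid X^i_k,\xi_{k+1})=F(k,i).$$
Since $X^{i-1}_k$ is a function of $X^i_k$, we also have
$$F(k,i-1)-F(k,i)=\mathrm I(Y_k;X^i_k\mid X^{i-1}_k)\ge k\log D-H(X^i_k\mid Y_k).$$
Use this with $k=k_i$, and then pass from $k_i$ to the smaller $k_{i+1}$ by monotonicity. Summing over $i$ and using (9), we get
$$H(Y_{k_1})=F(k_1,0)\ge\sum_{i=1}^{M-2}k_i\log D-o\Big(\frac{L^2}{\log L}\Big)=\Big(\frac{(M-1)(M-2)}{2M^2}+o(1)\Big)\frac{L^2}{b\log L}.$$
Each coordinate of $Y_{k_1}$ is binomial, so its entropy is at most $\frac12\log k_1+C$. Thus $H(Y_{k_1})\le(\frac12+o(1))\,n\log L$. By (7), $\tau^2(M-1)(M-2)\le M^2$. Letting $M\to\infty$ completes the proof of (1).

**STEP 3. Upper bound in case (B).**

Let $\beta'=\min(\beta,1)$ and $D=\lceil e^{2L/\beta'}\rceil$. Put $v=u(j/D)$ on $]j/D,(j+1)/D]$. Then $v$ vanishes on the first cell, and
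$$\|u-v\|^2_{L_2(\tilde\nu)}\le CD^{-2\beta'}\log D\le Ce^{-2L}.$$
The number of jumps in the other cells is Poisson with mean $O(L)$. For a suitable integer $k\asymp L$, it exceeds $k$ with probability at most $e^{-L}$. Pool these cells by Lemma A.2 with $s=\lceil\sqrt L\rceil$. This uses $O(L^2/\log L)$ sets, and Lemma A.1 gives $\Delta(\mathcal A)\le Ce^{-L}$. We may therefore take $L=c\sqrt{n\log n}$.

**STEP 4. Lower bound in case (B).**

Suppose that $\Delta(\mathcal A)\le e^{-L}$ with $L$ large. Take
$$D=\lceil e^{L/(4\beta)}\rceil,\qquad S=\,]1/D,1],\qquad w=h=D^{-2},\qquad k=\lceil T\tilde\nu(S)\rceil\asymp L.$$
Then $p_k\ge c/\sqrt k$, $\pi(J_j)\le C/D$ and $\Delta(\mathcal A)w^{-\beta}\le Ce^{-L/2}$. For the list $X$ of cells in Lemma A.4(ii), we obtain $H(X\mid Y_k)=o(L^2)$, whereas $H(X)\ge k\log(D/C)\ge cL^2$. It follows that
$$cL^2\le H(Y_k)\le n\log(k+1)\le Cn\log L.$$
Hence $L\le C\sqrt{n\log n}$, and (2) is proved.

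**STEP 5. Upper bound in case (C).**

Let $m$ be a large integer, $\mu=2^{\alpha m}$ and $\omega=1-\alpha/(2\beta)>0$. We shall reach accuracy $C\mu^{-\kappa}$ with $C\mu/\log\mu$ sets. Choosing $m$ so that $\mu\asymp n\log n$, with a small implied constant, then gives the upper bound in (3).

*Approximation.* Consider the intervals $S_i=\,]2^{-i-1},2^{-i}]$, $0\le i<C_0m$. Since $|u(y)|\le Ry^{\min(\beta,1)}$, the integer $C_0$ can be chosen so that the $L_2(\tilde\nu)$ norm of $u$ outside their union is $O(\mu^{-\kappa})$. Put
$$\ell_i=\max\Big(0,\Big\lceil\alpha m-\omega(i-m)+\frac\omega2|i-m|\Big\rceil\Big).$$
As $\alpha\kappa=\alpha\beta+\beta\omega$, we have
$$2^{-\beta(i+\ell_i)}\,2^{\alpha i/2}\le\mu^{-\kappa}\,2^{-\beta\omega|i-m|/2}.\tag{10}$$

For $0\le\ell\le\ell_i$, cut $S_i$ into $2^\ell$ equal cells. On each cell, let $t\in\,]0,1]$ be the affine coordinate, and let $u_\ell$ be the Taylor polynomial of $u$ of degree $\bar\beta$ at the left endpoint. Then $|u-u_\ell|\le C2^{-\beta(i+\ell)}$.

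Put $u_{-1}=0$. On a cell of level $\ell$, write $u_\ell-u_{\ell-1}=\sum_{d\le\bar\beta}c_dt^d$. By equivalence of norms on polynomials of degree $\bar\beta$, we have $|c_d|\le C2^{-\beta(i+\ell)}$ for $\ell\ge1$, and $|c_d|\le C$ for $\ell=0$.

Write $t^d=\sum_{j\ge1}2^{-j}\epsilon_j(t^d)$ for the non-terminating binary expansion. Keep only the first $\lceil\beta+1\rceil(\ell_i-\ell+1)$ digits if $\ell\ge1$, and the first $\lceil\beta(i+\ell_i)\rceil$ digits if $\ell=0$. The respective errors are at most
$$C2^{-\beta(i+\ell_i)}2^{-(\ell_i-\ell)}\qquad\text{and}\qquad C2^{-\beta(i+\ell_i)}.$$
Summing the truncated expressions over $\ell$ gives a function $v$ with $|u-v|\le C2^{-\beta(i+\ell_i)}$ on $S_i$. Set $v=0$ outside these intervals. Both $u$ and $v$ are uniformly bounded, so (10) yields
$$\|e^{u/2}-e^{v/2}\|_{L_2(\tilde\nu)}\le C\mu^{-\kappa}.\tag{11}$$

The function $v$ is a linear combination of the indicators of the sets $\{y\in J:\epsilon_j(t(y)^d)=1\}$, where $J$ is one of the cells. These sets do not depend on $u$. For fixed $(i,\ell,d,j)$ they form a *group* of $2^\ell$ disjoint subsets of $S_i$. There are $O(m^3)$ groups.

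*Pooling.* Let $k_i=\lceil C_1\mu2^{\alpha(i-m)/2}\rceil$ for $i\le m$, and $k_i=\lceil C_1\mu2^{\alpha(i-m)}\rceil$ for $i>m$. For large $C_1$ we have $k_i\ge\sqrt\mu$ and $k_i\ge e^2T\nu(S_i)$ for all $\nu\in\mathscr M$. Hence
$$P_u\big(N(S_i)>k_i\text{ for some }i\big)\le C_0m\,e^{-\sqrt\mu}.\tag{12}$$
Keep the $O(m^2)$ sets of level $0$. Pool each of the other groups by Lemma A.2, with $D=2^\ell$, $k=k_i$ and $s=\lceil\sqrt\mu\rceil$. By (11), (12) and Lemma A.1, we have $\Delta(\mathcal A)\le C\mu^{-\kappa}$. The number of sets is at most
$$Cm^4\sqrt\mu+\frac C{\log\mu}\sum_i\sum_{\ell=1}^{\ell_i}(\ell_i-\ell+1)\log\binom{2^\ell+k_i}{k_i}.\tag{13}$$
For $0<\theta<1$,
$$\log\binom{D+k}k\le D\log\Big(1+\frac kD\Big)+k\log\Big(1+\frac Dk\Big)\le\frac{D^\theta k^{1-\theta}}{\theta(1-\theta)}.$$
A nonempty inner sum in (13) is therefore at most $C_\theta2^{\theta\ell_i}k_i^{1-\theta}$. This is bounded by a constant times
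$$\mu\,2^{(m-i)(3\omega\theta-\alpha(1-\theta))/2}\quad(i\le m),\qquad\mu\,2^{(i-m)(\alpha(1-\theta)-\omega\theta/2)}\quad(i>m).$$
Choose $\theta$ near $0$ in the first range and near $1$ in the second. Both series are then geometric and convergent, so (13) is $O(\mu/\log\mu)$.

**STEP 6. Lower bound in case (C).**

Let $\mathcal A$ be any family of $n$ sets. For a large constant $\Gamma$, take
$$D=\lceil\Gamma n\log n\rceil,\qquad\delta=D^{-1/\alpha},\qquad S=\,]\delta,2\delta],\qquad w=\delta/D$$
in (4). Each of the $D$ cells has $\tilde\nu$-measure of order one, and $a\sqrt D=c_0D^{-\kappa}$. In this step all expectations are under $P_0$, and $c,C$ do not depend on $\Gamma$.

The variables $V_j=\int\psi_j\,d(N-T\tilde\nu)$ are independent and centred, with $\mathbb EV_j^2\ge c$ and $\mathbb EV_j^4\le C$. Hölder's inequality gives, for every $\sigma$,
$$\mathbb E|\langle\sigma,V\rangle|\ge\frac{(\mathbb E\langle\sigma,V\rangle^2)^{3/2}}{(\mathbb E\langle\sigma,V\rangle^4)^{1/2}}\ge c\sqrt D.\tag{14}$$

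Let $\Lambda_\sigma=dP_{u_\sigma}/dP_0$, $f=e^{u_\sigma}-1$ and $\chi=T\int f^2d\tilde\nu\le Ca^2D$. We have $\mathbb E\Lambda_\sigma^2=e^\chi$ and $\mathbb E[\Lambda_\sigma\int f\,d(N-T\tilde\nu)]=\chi$. Thus
$$\mathbb E\Big(\Lambda_\sigma-1-\int f\,d(N-T\tilde\nu)\Big)^2=e^\chi-1-\chi.$$
Since $|f-u_\sigma|\le Ca^2\mathbb I_S$, it follows that
$$\mathbb E\big|\Lambda_\sigma-1-a\langle\sigma,V\rangle\big|\le Ca^2D.\tag{15}$$

Put $Y=(N(A_l\cap S))_{l\le n}$ and $\hat V=\mathbb E[V\mid Y]$. Each coordinate of $Y$ is a nonnegative integer with mean at most $CD$, so $H(Y)\le n\log(CD)\le2D/\Gamma$ for large $n$. By independence of the $V_j$,
$$\sum_j\mathrm I(V_j;Y)\le H(Y)\le2D/\Gamma.$$

Let $\Pi_j$ be the joint law of $(V_j,Y)$, and let $\Pi_j'$ be the product of its marginals. The Cauchy–Schwarz and Pinsker inequalities give
$$\mathbb E\hat V_j^2=\int V_j\hat V_j\,d(\Pi_j-\Pi'_j)\le(2\,\mathbb EV_j^4)^{1/2}\|\Pi_j-\Pi_j'\|^{1/2}\le C\,\mathrm I(V_j;Y)^{1/4}.$$
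By concavity, $\sum_j\mathbb E\hat V_j^2\le CD\,\Gamma^{-1/4}$. This sum is the average of $\mathbb E\langle\sigma,\hat V\rangle^2$ over all signs. Hence, for some $\sigma$,
$$\mathbb E|\langle\sigma,\hat V\rangle|\le C\sqrt D\,\Gamma^{-1/8}.\tag{16}$$

The jumps outside $S$ are independent of those inside, and they have the same law under $P_0$ and $P_{u_\sigma}$. The laws of the $n$ counts therefore satisfy
$$\|Q_{u_\sigma}-Q_0\|\le\mathbb E\big|\mathbb E[\Lambda_\sigma\mid Y]-1\big|.$$
Property 2.1 with $t=1$ and (14)–(16) now give
$$2\Delta(\mathcal A)\ge a\sqrt D\,\big(c-C\Gamma^{-1/8}-Ca\sqrt D\big).$$
For $\Gamma$ large and then $n$ large, this is at least a constant times $D^{-\kappa}$. This proves (3). ∎

### 4.2. Proof of Proposition 2.4

Take $S=\,]1/2,1]$ and $k=1$. Let $w=1/2$ if $\beta\ge2$, and $w=1/(2n)$ otherwise. Under either hypothesis, $Y_1$ takes at most $2n+1$ values, and so does the vector $\hat W$ of Lemma A.4.

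With probability at least $c_1>0$, the affine coordinate of $\xi_1$ in its cell lies in $[1/8,3/8]$. On that interval, $\psi$ and $\psi'$ are bounded below by some $c_2>0$. Fix a vector $z$ and $\varepsilon<c_2/2$. The positions of $\xi_1$ of this kind for which $|W-z|\le\varepsilon$ lie in a single cell, and have total length at most $2\varepsilon w/c_2$.

Take $\varepsilon=c_3/(nw)$ with $c_3$ small. A union bound over the values of $\hat W$ gives $\mathbb P(|W-\hat W|>\varepsilon)\ge c_1/2$. By Lemma A.4(i),
$$\Delta(\mathcal A)\ge c\,w^{\beta-2}n^{-2}\ge c\,n^{-b}.\qquad∎$$

## Appendix

### A.1. Technical lemmas

**Lemma A.1.** *Let $\tilde\nu$ be any Lévy measure, and let $Z$ be the vector of counts in finitely many sets $B_j$ of finite measure. Suppose that for every parameter $u$ there is a linear combination $v$ of the $\mathbb I_{B_j}$ with $\|e^{u/2}-e^{v/2}\|_{L_2(\tilde\nu)}\le\eta$. Suppose also that a fixed function of the counts of $\mathcal A$ equals $Z$ with $P_u$-probability at least $1-\eta'$, for every $u$. Then $\Delta(\mathcal A)\le4\sqrt T\eta+2\eta'$.*

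*Proof.* Let $K$ be the conditional law of $N$ given $Z$ under $P_0$. By Property 2.2, $dP_v/dP_0$ is a function of $Z$. Hence $K$ maps the $P_v$-law of $Z$ to $P_v$. It therefore maps the $P_u$-law of $Z$ to within $2\|P_u-P_v\|\le4\sqrt T\eta$ of $P_u$. Replacing $Z$ by its decoded value costs at most $2\eta'$. ∎

The next lemma is the usual random weighing argument; compare [6, 10].

**Lemma A.2.** *For integers $D,k,s\ge2$, there is a zero-one matrix that is injective on $\mathcal V=\{z\in\mathbb N^D:\sum z_j\le k\}$ and whose number of rows is at most*
$$C\Big(\frac1{\log s}\log\binom{D+k}k+s\log(Dk)\Big).$$

*Proof.* We have $|\mathcal V|=\binom{D+k}k$. Among the nonzero differences of elements of $\mathcal V$, at most $(D(2k+1))^s$ have $s$ or fewer nonzero coordinates. By Theorem 4.1, a random matrix with $r$ rows annihilates some nonzero difference with probability at most
$$(D(2k+1))^s2^{-r}+|\mathcal V|^2s^{-r/2}.$$
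This is less than $1$ for some $r$ of the stated size. ∎

In the last two lemmas we use the notation (4) and (5).

**Lemma A.3.** *Let $0$ and $u$ be parameters, with $u$ bounded and vanishing outside $S$. Suppose that*
$$\Lambda=\exp\Big(\sum_{j\le k}u(\xi_j)-T\int(e^u-1)\,d\tilde\nu\Big)$$
*takes its values in $[t_0,t_1]\subset[0,\infty[$. Then*
$$\mathbb E\operatorname{Var}(\Lambda\mid Y_k)\le(t_1-t_0)(1+t_1)\,\Delta(\mathcal A)/p_k.$$

*Proof.* Let $\mathcal G$ be generated by $N(S)$, the counts $N(A_l\cap S)$, and the jumps outside $S$. The counts of $\mathcal A$ are $\mathcal G$-measurable. Write $\Phi=dP_u/dP_0$ and $\hat\Phi=\mathbb E_0[\Phi\mid\mathcal G]$. Property 2.1 gives
$$\mathbb E_0\big[|\Phi-t|-|\hat\Phi-t|\big]\le(1+t)\Delta(\mathcal A),\qquad t\ge0.$$
By the conditional Jensen inequality, the bound remains valid when the expectation is restricted to $\{N(S)=k\}$. Given this event, $(\Phi,\hat\Phi)$ has the law of $(\Lambda,\mathbb E[\Lambda\mid Y_k])$.

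Now integrate over $t\in[t_0,t_1]$. For $x\in[t_0,t_1]$, the integral $\int_{t_0}^{t_1}|x-t|\,dt$ equals $x^2$ plus an affine function of $x$. The left side therefore integrates to $p_k\,\mathbb E\operatorname{Var}(\Lambda\mid Y_k)$. ∎

**Lemma A.4.** *Suppose that $(k+\tilde\nu(S))w^\beta\le C$. Put $W_j=\sum_{l\le k}\psi_j(\xi_l)$ and $\hat W=\mathbb E[W\mid Y_k]$.*

*(i) In the Euclidean norm, $\mathbb E|W-\hat W|^2\le Ck\,\Delta(\mathcal A)/(p_kw^\beta)$.*

*(ii) Let $k\ge3$, and let $h\le w$ with $1/h$ an integer. Let $X$ be the ordered list of the cells of mesh $h$ containing $\xi_1,\dots,\xi_k$. Then*
$$H(X\mid Y_k)\le\log2+k\log(4k)+C\theta\,k\log(1/h),$$
*where*
$$\theta=\frac1k+k^2\max_j\pi(J_j)+k^{4q+1}\,\frac{\Delta(\mathcal A)\,w^{2-\beta}}{p_kh^2}.$$

*Proof.* (i) Apply Lemma A.3 to $u_\sigma$. By the hypothesis, we can take $c\le t_0\le t_1\le C$ and $t_1-t_0\le Cak$. The logarithm is Lipschitz on this interval, and $\log\Lambda-a\langle\sigma,W\rangle$ is constant. Hence
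$$a^2\,\mathbb E\langle\sigma,W-\hat W\rangle^2\le Cak\,\Delta(\mathcal A)/p_k.$$
Averaging over $\sigma$ proves (i).

(ii) Let $U$ be the set of points of $[0,1]$ at distance at least $k^{-2}$ from $\{0,\frac12,1\}$. It consists of two intervals, on which $\psi\ge k^{-2q}$ and $|\psi'|\ge k^{-2q}$. Put $\varepsilon=k^{-2q}h/(3w)$. Let $E$ be the event that:

- the $k$ points lie in different cells $J_j$;
- their affine coordinates in these cells lie in $U$;
- $|W-\hat W|\le\varepsilon$.

The density $g$ varies by a bounded factor on each cell of $S$. A union bound, (i) and Markov's inequality therefore give $\mathbb P(E^c)\le C\theta$.

On $E$, the occupied cells are exactly those with $\hat W_j>k^{-2q}/2$. In such a cell, the conditions $t\in U$ and $|\psi(t)-\hat W_j|\le\varepsilon$ confine the point to two intervals, each of length at most $2\varepsilon k^{2q}w<h$. Thus, on $E$, all the points lie in at most $4k$ cells of mesh $h$ that are determined by $Y_k$.

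Given $Y_k$, the list $X$ has at most $(4k)^k$ possible values on $E$, and at most $h^{-k}$ on $E^c$. Conditioning on $\mathbb I_E$ gives the result. ∎

### A.2. Proofs for the examples

*Proof of Example 3.1.* Step 1 uses only a uniform bound on the Hölder norm of $\rho$, and does not require $\rho$ to be positive. Step 2 and Proposition 2.4 use only the densities $1$ and $e^{u_\sigma}$, which belong to the class when $c_0$ is small. Take $\beta=1$. ∎

*Proof of Example 3.2.* Step 1 applies with $b=2$. For Step 2 with $b=2$, it suffices to deduce (9) from (8). Let $k=k_i$ and $h=D^{-i}$ be as in that step, and note that $C^k=e^{o(L)}$.

The likelihood ratio $e^{-Tt/2}\prod_j(1+t\xi_j)$ lies in $[0,2^k]$. Lemma A.3 gives
$$\mathbb E\operatorname{Var}\Big(\prod_j(1+t\xi_j)\,\Big|\,Y_k\Big)\le C^k\Delta(\mathcal A)/p_k,\qquad0\le t\le1.$$
Interpolate at $t=0,1/k,\dots,1$. The absolute values of all the coefficients of the Lagrange polynomials sum to at most
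$$\sum_{j=0}^k\frac{(2k)^k}{j!\,(k-j)!}\le(4e)^k.$$
Up to order and sign, $\prod_j(1+t\xi_j)$ has the same coefficients as $f(x)=\prod_j(x-\xi_j)$. So the monic polynomial $\hat f=\mathbb E[f\mid Y_k]$ satisfies
$$\mathbb E\sup_{|x|\le2}|f-\hat f|\le C^k(\Delta(\mathcal A)/p_k)^{1/2}.$$
By (8), this supremum is at most $he^{-L/(3M)}$ with probability tending to one.

Also with probability tending to one, all gaps between the points exceed $2h$, and $\prod_{l\ne j}|\xi_j-\xi_l|\ge16^{-k}$ for every $j$. The latter follows from $\mathbb E\prod_{l\ne j}|\xi_j-\xi_l|^{-1/2}\le3^k$ and Markov's inequality.

On these events, $f(\xi_j-h)$ and $f(\xi_j+h)$ have opposite signs and modulus at least $h\,32^{-k}$. For large $L$, each $\xi_j$ is therefore within $h$ of a root of $\hat f$. The points thus lie in at most $3k$ cells of mesh $h$ determined by $Y_k$. The last paragraph of the proof of Lemma A.4 gives (9). ∎

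*Proof of Example 3.3.* Let $\tilde\nu$ correspond to the smallest admissible value $\lambda_0$, so that $u(y)=-(\lambda_\pm-\lambda_0)|y|$. For each sign and each integer $j$ with $|j|\le m$, count the jumps of that sign for which the binary digit of $|y|$ of weight $2^j$ equals $1$. These $4m+2$ sets have finite measure.

Define $v$ by replacing $|y|$ in $u$ with the number formed by these digits. Then $u,v\le0$, and $|u-v|\le C\min(|y|,2^{-m})$ for $|y|<2^{m+1}$. Hence
$$\|e^{u/2}-e^{v/2}\|^2_{L_2(\tilde\nu)}\le C2^{-m(2-\alpha)}+\tilde\nu(|y|\ge2^{m+1})\le C2^{-m(2-\alpha)}.$$
Apply Lemma A.1 with $m=\lfloor(n-2)/4\rfloor$. ∎
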